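\documentclass[aps,pra,10pt,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Globally optimal thermodynamic control of fully controllable
$d$-level systems\\ in the Gibbs-mixing model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the maximum power of a $d$-level quantum heat engine whose Hamiltonian is unrestricted and whose two baths relax it toward the instantaneous Gibbs state at bounded rates. For every $d$, no cycle of any period, with or without coherence, outperforms an infinitesimal Otto cycle with one ground state and $d-1$ degenerate excited states. Optimality was previously known for two levels, or within the slow- and fast-driving approximations. The proof rests on a trace inequality that reduces the control problem to one coordinate, the entropy. For the same model we obtain the maximum power at given efficiency and, when the two baths have equal maximal rates, the minimum heat released in finite time for a given initial entropy and a ceiling on the final one. As $d\to\infty$ the engine remains optimal to leading order among all Davies-type dissipators with the same bound on the total jump rate. Finally, a three-level example shows that infinitesimal cycles can be suboptimal when the Hamiltonian is confined to a prescribed commuting set.
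\end{abstract}

\maketitle

\section{Introduction}

How much power can be drawn from two heat baths by a working medium with $d$ levels? Can one gain by moving its populations around a finite loop, or by creating coherence between its levels? For $d>2$ these are control problems in a state space of many dimensions, where stationarity conditions alone do not identify the best protocol. Here we solve them for the standard model in which each bath has a single relaxation rate.

The two-level case is well understood. Its optimal isotherms were found in Ref.~\cite{Esposito}. Cavina, Mari, Carlini and Giovannetti \cite{CMCG} used Pontryagin's principle to bound the power of a generic engine in terms of a conserved quantity $\mathcal K$. They evaluated this bound for a qubit and found it saturated by an infinitesimal Otto cycle. Later work treated coherent driving of the qubit \cite{Coherent}, arbitrary gap-dependent rates \cite{Erdman}, and isothermal control of two degenerate levels \cite{Rolandi}.

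For larger systems the known optimality results assume a separation of time scales. Allahverdyan \emph{et al.} \cite{Allahverdyan} maximized the work of a cycle with complete thermalizations and found a spectrum with a single, fully degenerate excited level. The same spectrum maximizes the heat capacity \cite{Reeb,Correa}, and therefore the power under slow driving \cite{Abiuso}. The closest work to ours is that of Cavina, Erdman, Abiuso, Tolomeo and Giovannetti \cite{Fast}. Assuming fast driving and commuting Hamiltonians, they found that an Otto cycle with this spectrum is optimal for a single relaxation rate, and they studied its behavior at large $d$. Whether small cycles are optimal in all regimes is listed as an open problem in Ref.~\cite{Abiuso}. Reference~\cite{Fast} points to evidence in favor of fast driving, and leaves the noncommuting case open.

We consider the dynamics of Ref.~\cite{CMCG} in any finite dimension $d\ge2$. With $\hbar=k_B=1$,
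\begin{equation}\label{dyn}
\dot\rho=-i[H(t),\rho]+\sum_{a=c,h}\gamma_a(t)\,\D_a[\rho],
\end{equation}
where baths at temperatures $0<T_c<T_h$ act through the Gibbs-mixing dissipators
\begin{equation}\label{mix}
\D_a[\rho]=\sigma_a-\rho,\qquad
\sigma_a:=\frac{e^{-H(t)/T_a}}{\Tr\, e^{-H(t)/T_a}} .
\end{equation}
The couplings obey
\begin{equation}\label{rates}
\gamma_a(t)\ge0,\qquad
\gamma_c(t)/\Gamma_c+\gamma_h(t)/\Gamma_h\le1 ,
\end{equation}
with given $\Gamma_c,\Gamma_h>0$. This includes the constraint $\gamma_c+\gamma_h=\Gamma$ of Ref.~\cite{CMCG}. A \emph{protocol} is any piecewise continuous choice of such couplings and of a Hermitian matrix $H(t)$ on $[0,\tau]$. No limit is placed on the eigenvalues, the eigenvectors or the speed of $H(t)$. The currents drawn from the baths and the total released heat are \cite{Alicki}
\begin{equation}\label{heat}
J_a:=\gamma_a\Tr\big(H\D_a[\rho]\big),\quad
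Q:=-\!\int_0^\tau\!(J_c+J_h)\,dt .
\end{equation}
A \emph{cycle} restores both $H$ and $\rho$, and its power is $P=-Q/\tau$. We take Eq.~\eqref{dyn} as the definition of the model at all driving speeds, and we assign no cost to switching the couplings.

In Sec.~\ref{sec:bound} we derive a lower bound on $Q$ that holds for every protocol. We then show that it is tight for the maximum power (Sec.~\ref{sec:power}), for the power at given efficiency (Sec.~\ref{sec:eff}) and, when $\Gamma_c=\Gamma_h$, for finite-time transformations with boundary conditions on the entropy (Sec.~\ref{sec:finite}). The optimal cycle turns out to be that of Ref.~\cite{Fast}. What is new is the proof that nothing outside the fast, commuting regime does better. Section~\ref{sec:other} examines what survives when the dissipator is changed or the Hamiltonian is restricted. The longer derivations are given in the Appendices.

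\section{A global bound on the released heat}\label{sec:bound}

Fix a unit vector $|0\rangle$, let $\Pi:=\mathbb I-|0\rangle\langle0|$, and consider the states
\begin{equation}\label{omega}
\omega_p:=(1-p)|0\rangle\langle0|+\frac{p}{d-1}\,\Pi .
\end{equation}
Their von Neumann entropy $s(p):=S(\omega_p)$ and its derivative are
\begin{align}
s(p)&=-(1-p)\ln(1-p)-p\ln\frac{p}{d-1},\nonumber\\
s'(p)&=\ln\frac{(d-1)(1-p)}{p}.
\end{align}
On $[0,\bar p]$, with $\bar p:=1-1/d$, the function $s$ increases from $0$ to $\ln d$. Every state $\rho$ therefore has a unique \emph{entropy coordinate} $p\in[0,\bar p]$, defined by $S(\rho)=s(p)$.

The family \eqref{omega} is preserved by the Hamiltonians $H=u\Pi$. For $u=T_as'(q)$ the Gibbs state $\sigma_a$ equals $\omega_q$, and full coupling to bath $a$ gives
\begin{equation}\label{oned}
\dot p=\Gamma_a(q-p),\qquad J_a=u\,\dot p .
\end{equation}
Our main tool compares an arbitrary state with the member of this family that has the same entropy.

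\medskip\noindent\textbf{Lemma.} \emph{Let $\rho$ and $\sigma$ be full-rank states, and let $p$ be the entropy coordinate of $\rho$. For every $\theta\ge0$,}
\begin{multline}\label{key}
\Tr\big[(\sigma-\rho)(\theta\ln\rho-\ln\sigma)\big]\\
\le\max_{0<q<1}\,(q-p)\big[s'(q)-\theta s'(p)\big].
\end{multline}

The proof is in Appendix~\ref{app:key}. Note that the expression under the maximum is the left-hand side evaluated at $\rho=\omega_p$, $\sigma=\omega_q$.

The commutator in Eq.~\eqref{dyn} does not change the entropy, and $H$ equals $-T_a\ln\sigma_a$ up to a multiple of the identity. Hence, for full-rank $\rho$ and any $\Theta\ge0$,
\begin{align}
&J_c+J_h-\Theta\dot S\nonumber\\
&\quad=\sum_a\gamma_a\Tr\big[(\sigma_a-\rho)(\Theta\ln\rho-T_a\ln\sigma_a)\big]\nonumber\\
&\quad\le\sum_a\gamma_a\max_q\,(q-p)\big[T_as'(q)-\Theta s'(p)\big].\label{inst}
\end{align}
We may let $\Theta$ depend on $p$. Suppose that $\lambda(p)=\Theta(p)s'(p)$, with $\Theta$ a bounded nonnegative Borel function, and that for some constant $k>0$
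\begin{equation}\label{HJ}
\Gamma_a(q-p)\big[T_as'(q)-\lambda(p)\big]\le k
\end{equation}
for both baths, all $q\in(0,1)$, and all $p>0$ visited by the entropy coordinate $p(t)$. By Eq.~\eqref{rates}, the last line of Eq.~\eqref{inst} is then at most $k$. Integrating in time and changing variables from $t$ to $S$, and then to $p$, gives
\begin{equation}\label{bound}
-Q\le k\tau+\int_{p(0)}^{p(\tau)}\lambda(p)\,dp .
\end{equation}
The change of variables is legitimate because $S(\rho(t))$ is Lipschitz on compact intervals where $\rho$ has full rank. A singular initial state causes no difficulty. As long as $\int_0^t(\gamma_c+\gamma_h)=0$, no heat flows and $S$ is constant. At all later times $\rho$ has full rank, and Eq.~\eqref{bound} follows by continuity.

Equation~\eqref{bound} is a verification inequality of Hamilton--Jacobi type \cite{Bardi}, so it requires neither stationarity nor the existence of an optimal protocol. The constant $k$ is the counterpart of $-\mathcal K$ in Ref.~\cite{CMCG}.

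Condition \eqref{HJ} says that $\lambda_a^-\le\lambda\le\lambda_a^+$ for both baths, where
\begin{align}
\lambda_a^-(p,k)&:=\max_{p<q<1}\Big[T_as'(q)-\frac{k}{\Gamma_a(q-p)}\Big],\nonumber\\
\lambda_a^+(p,k)&:=\min_{0<q<p}\Big[T_as'(q)+\frac{k}{\Gamma_a(p-q)}\Big].\label{lam}
\end{align}
Since $s'$ is decreasing,
\begin{equation}\label{order}
\lambda_a^-(p,k)<T_as'(p)<\lambda_a^+(p,k).
\end{equation}

\section{Maximum power of a $d$-level engine}\label{sec:power}

Choose $q_-<p<q_+$ and start from $\omega_p$. Couple the system to the hot bath with gap $u_h=T_hs'(q_+)$ until it reaches $\omega_{p+\delta}$. Then couple it to the cold bath with gap $u_c=T_cs'(q_-)$ until it returns to $\omega_p$. This Otto cycle delivers the work $(u_h-u_c)\delta$, and its duration follows from Eq.~\eqref{oned}. Letting $\delta\to0$ and optimizing the gaps gives the power
\begin{equation}\label{local}
\mathcal P(p):=\sup_{q_-<p<q_+}
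\frac{T_hs'(q_+)-T_cs'(q_-)}
{\frac1{\Gamma_h(q_+-p)}+\frac1{\Gamma_c(p-q_-)}} .
\end{equation}
By the Cauchy--Schwarz inequality, the minimum of the denominator over $p$ is $1/[\Gamma_*(q_+-q_-)]$, where
\begin{equation}
\Gamma_*:=\big(\Gamma_c^{-1/2}+\Gamma_h^{-1/2}\big)^{-2}.
\end{equation}
It is reached when $\sqrt{\Gamma_h}(q_+-p)=\sqrt{\Gamma_c}(p-q_-)$. With $z:=T_c/T_h$ we thus have
\begin{equation}\label{Pd}
P_d:=\max_p\mathcal P(p)=\Gamma_*T_h\,G_d(z),
\end{equation}
where, for $0<\zeta<1$,
\begin{equation}\label{G}
G_d(\zeta):=\max_{q_-<q_+}(q_+-q_-)\big[s'(q_+)-\zeta s'(q_-)\big].
\end{equation}
Appendix~\ref{app:G} shows that the maximizer is unique and that
\begin{gather}
G_d(\zeta)=\frac{w(1+w-\zeta)}{1+w},\label{Gw}\\
q_+=\frac{w(1+w)}{(1+w)^2-\zeta},\qquad
q_-=\frac{\zeta w}{(1+w)^2-\zeta},\label{qpm}
\end{gather}
where $w$ is the only positive root of
\begin{multline}\label{root}
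1+w-\frac{\zeta}{1+w}+\zeta\ln\frac{(1+w)^2}{\zeta}\\
+(1-\zeta)\ln\frac{w(1+w)}{1+w-\zeta}=(1-\zeta)\ln(d-1).
\end{multline}

\medskip\noindent\textbf{Theorem 1.} \emph{In the model \eqref{dyn}--\eqref{rates} with unrestricted $H(t)$, the supremum of the power over all cycles equals $P_d$ for every $d\ge2$. Moreover every protocol, cyclic or not, obeys}
\begin{equation}\label{main}
-Q\le P_d\,\tau+\max\{T_c\Delta S,\;T_h\Delta S\},
\end{equation}
\emph{where $\Delta S=S(\rho(\tau))-S(\rho(0))$.}
\medskip

The Otto cycles above approach $P_d$, so only Eq.~\eqref{main} needs proof. Comparing Eqs.~\eqref{lam} and \eqref{local}, we see that for $k>0$
\begin{equation}\label{equiv}
k\ge\mathcal P(p)\iff\lambda_h^-(p,k)\le\lambda_c^+(p,k).
\end{equation}
Take $k=P_d$, so that both sides hold at every $p$. On $(0,\bar p]$ set
\begin{equation}
\lambda(p):=\max\{\lambda_h^-(p,k),\;T_cs'(p)\}.
\end{equation}
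Equations \eqref{order} and \eqref{equiv}, together with $s'(p)\ge0$, give
\begin{equation*}
\lambda_c^-\le T_cs'\le\lambda\le\lambda_c^+,\qquad
\lambda_h^-\le\lambda\le T_hs'\le\lambda_h^+ .
\end{equation*}
Hence Eq.~\eqref{HJ} holds, and $\lambda=\Theta s'$ with $T_c\le\Theta\le T_h$. The integral in Eq.~\eqref{bound} then lies between $T_c\Delta S$ and $T_h\Delta S$, which proves the theorem.

Two limits are instructive. As $\zeta\to0$, Eq.~\eqref{root} becomes $we^w=(d-1)/e$, so that
\begin{equation}\label{lambert}
\lim_{T_c\to0}P_d=\Gamma_*T_h\,W_0\Big(\frac{d-1}{e}\Big),
\end{equation}
with $W_0$ the Lambert function. For $\Gamma_c=\Gamma_h=\Gamma$ one has $\Gamma_*=\Gamma/4$, and the limit is about $0.0696$, $0.1158$ and $0.1509$ times $\Gamma T_h$ for $d=2,3,4$. The first value is the qubit constant of Ref.~\cite{CMCG}.

For large $w$ the left-hand side of Eq.~\eqref{root} is $w+(1+\zeta)\ln w+O(1)$, while $G_d=w+O(1)$. At fixed temperatures and $d\to\infty$, therefore,
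\begin{equation}\label{large}
\frac{P_d}{\Gamma_*}=(T_h-T_c)\ln d-(T_h+T_c)\ln\ln d+O(1).
\end{equation}
Growth proportional to $\ln d$ was found for Otto-type cycles in Refs.~\cite{Allahverdyan,Fast}. Theorem~1 shows that in this model no other protocol can improve on it.

\section{Maximum power at given efficiency}\label{sec:eff}

For $0<\zeta<1$ let $q_\pm$ be given by Eq.~\eqref{qpm}, and put $R_\zeta:=s'(q_+)/s'(q_-)$. By Appendix~\ref{app:G}, $R_\zeta$ is continuous, satisfies $\zeta<R_\zeta<1$, and tends to zero with $\zeta$.

\medskip\noindent\textbf{Theorem 2.} \emph{Consider cycles of the model \eqref{dyn}--\eqref{rates} with unrestricted $H(t)$.}

\emph{i) For $z\le\zeta<1$, the supremum of the power of engines with efficiency at least $1-z/R_\zeta$ is}
\begin{equation}\label{front}
\Gamma_*(q_+-q_-)\big[T_hs'(q_+)-T_cs'(q_-)\big].
\end{equation}

\emph{ii) For $0<\zeta<1$, the supremum of the cooling power of refrigerators with coefficient of performance at least $zR_\zeta/(1-zR_\zeta)$ is $\Gamma_*(q_+-q_-)T_cs'(q_+)$.}
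\medskip

As $\zeta$ varies, \emph{i)} covers every efficiency from that at maximum power up to the Carnot value, which is excluded. Likewise \emph{ii)} covers every positive coefficient of performance below the Carnot one.

To prove the theorem, denote cycle averages by a bar. Set $(X,Y)=(\bar J_h/T_h,-\bar J_c/T_c)$ for an engine, and $(X,Y)=(\bar J_c/T_c,-\bar J_h/T_h)$ for a refrigerator. Since $J_a/T_a=-\gamma_a\Tr[(\sigma_a-\rho)\ln\sigma_a]$ and the Lemma holds for arbitrary $\sigma$, the temperatures enter the proof of Theorem~1 only as weights multiplying these two terms. Using the weights $1$ and $\zeta$ instead, in either order, gives
\begin{equation}\label{weighted}
X-\zeta Y\le\Gamma_*G_d(\zeta).
\end{equation}
In both cases the constraint in the theorem reads $Y\le X/R_\zeta$. It follows that
\begin{equation}\label{X}
X\le\frac{\Gamma_*G_d(\zeta)}{1-\zeta/R_\zeta}
=\Gamma_*(q_+-q_-)s'(q_+),
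\end{equation}
which is the bound in \emph{ii)}. For an engine,
\begin{equation}
\frac P{T_h}=\frac z\zeta\,(X-\zeta Y)+\Big(1-\frac z\zeta\Big)X ,
\end{equation}
and Eqs.~\eqref{weighted} and \eqref{X} yield the bound in \emph{i)}. All these inequalities become equalities in the limit of an infinitesimal Otto cycle around the optimal $p$. Its gaps are $u_h=T_hs'(q_+)$, $u_c=T_cs'(q_-)$ for the engine, and $u_c=T_cs'(q_+)$, $u_h=T_hs'(q_-)$ for the refrigerator.

\section{Minimum heat released in finite time}\label{sec:finite}

We now turn to transformations of fixed duration, taking $\Gamma_c=\Gamma_h=\Gamma$ as in Ref.~\cite{CMCG}. The optimizers in Eq.~\eqref{lam} are interior and solve
\begin{equation}\label{iso}
\Gamma T_a(q-p)^2=k\,q(1-q).
\end{equation}
This quadratic has one root in $(0,p)$ and one in $(p,1)$. Call $q_h(p,k)$ the upper root for the hot bath and $q_c(p,k)$ the lower root for the cold bath. Inserted in Eq.~\eqref{oned}, they define a hot isotherm along which $p$ rises and a cold one along which it falls. These are the qubit isotherms of Refs.~\cite{Esposito,CMCG}, with the gap shifted by $T_a\ln(d-1)$. Define
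\begin{equation}\label{A}
A_k(p',p''):=
\begin{cases}
\int_{p'}^{p''}\max\{\lambda_h^-(p,k),0\}\,dp, & p''\ge p',\\[4pt]
-\int_{p''}^{p'}\lambda_c^+(p,k)\,dp, & p''<p'.
\end{cases}
\end{equation}

\medskip\noindent\textbf{Theorem 3.} \emph{Consider the model \eqref{dyn}--\eqref{rates} with unrestricted $H(t)$ and $\Gamma_c=\Gamma_h$. Let $\tau>0$, $0<p_0\le\bar p$ and $0<p_1<\bar p$. Let $Q_{\min}$ be the infimum of $Q$ over all initial states and protocols with $S(\rho(0))=s(p_0)$ and $S(\rho(\tau))\le s(p_1)$, with $Q_{\min}=+\infty$ if there are none. Then}
\begin{multline}\label{Qmin}
-Q_{\min}=\sup_{0<m<\bar p}\ \inf_{k\ge\mathcal P(m)}
\big[k\tau+A_k(p_0,m)\\+A_k(m,p_1)\big].
\end{multline}
\emph{The infimum of $Q$ is unchanged if one requires $\rho(0)=\omega_{p_0}$ and $H(t)=u(t)\Pi$ with $u(t)>0$.}
\medskip

The proof is in Appendix~\ref{app:finite}. It shows that three stages suffice: an isotherm, a sequence of small Otto cycles, and a second isotherm, all with the same $k$. Any of them may be absent. For $d=2$ and these boundary conditions, this turns the necessary conditions of Ref.~\cite{CMCG} into a global optimum for every $\tau$. For two prescribed states with arbitrary spectra, Eq.~\eqref{Qmin} gives a lower bound on $Q$, which we do not claim to be attained.

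An example is the erasure of a maximally mixed system with error $\epsilon\in(0,\bar p)$, that is, with $\langle0|\rho(\tau)|0\rangle\ge1-\epsilon$. Fano's inequality gives $S(\rho(\tau))\le s(\epsilon)$, and the protocols of Appendix~\ref{app:finite} end in a state $\omega_p$ with $p\le p_1$. Hence Eq.~\eqref{Qmin} with $p_0=\bar p$ and $p_1=\epsilon$ is the exact heat cost of this task when both baths are available.

\section{Other dissipators and restricted controls}\label{sec:other}

Theorem~1 uses both the form \eqref{mix} of the dissipator and the freedom to choose any Hamiltonian. We first relax the former assumption. Let
\begin{equation}\label{gksl}
\D_a[\rho]=\sum_jL_{aj}\rho L_{aj}^\dagger-\tfrac12\{N_a,\rho\},
\end{equation}
where $N_a:=\sum_jL_{aj}^\dagger L_{aj}$ and the jump operators are piecewise continuous in time. We require that at all times
\begin{equation}\label{class}
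\D_a[\sigma_a]=0,\qquad [N_a,H]=0,\qquad N_a\le\mathbb I .
\end{equation}
We call such dissipators Davies-type, since weak-coupling generators \cite{Davies} satisfy the first two conditions. The third says that the total rate of jumps caused by bath $a$ never exceeds $\gamma_a$. Equation~\eqref{mix} belongs to this class, with $N_a=\mathbb I$.

\medskip\noindent\textbf{Theorem 4.} \emph{Under Eqs.~\eqref{dyn}, \eqref{rates}, \eqref{gksl} and \eqref{class}, every cycle obeys}
\begin{equation}\label{univ}
P\le\Gamma_*(T_h-T_c)\ln d .
\end{equation}

The proof is in Appendix~\ref{app:univ}. Trade-off relations between power and efficiency that involve jump rates are known \cite{Shiraishi,Menczel}, and they contain moments of the energy exchanged along the protocol. The right-hand side of Eq.~\eqref{univ} is independent of the protocol. It is also asymptotically sharp: by Eq.~\eqref{large}, at fixed temperatures and rates the engine of Theorem~1 reaches it up to a factor $1-O(\ln\ln d/\ln d)$.

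The freedom in the Hamiltonian, on the other hand, cannot simply be dropped. Keep the dissipator \eqref{mix} with $\Gamma_c=\Gamma_h=\Gamma$, take $d=3$, and allow only
\begin{gather}
H_1=\mathrm{diag}(-2,-1,3),\quad H_2=\mathrm{diag}(-4,-5,9),\nonumber\\
H_3=\mathrm{diag}(-4,-7,11).\label{menu}
\end{gather}
Appendix~\ref{app:ex} shows that, as $T_c\to0$ and $T_h\to\infty$, the best power of cycles of vanishing period tends to $\Gamma/2$. In the same limit a three-stroke cycle of period $4\ln2/\Gamma$ delivers
\begin{equation}\label{beat}
P=\frac{11\,\Gamma}{30\ln2}\approx0.529\,\Gamma .
\end{equation}
The strict inequality persists for sufficiently small $T_c>0$ and large finite $T_h$. Thus the optimality of fast cycles for any allowed range of the gap, proved for two levels in Ref.~\cite{Erdman}, has no analogue for three levels, even without coherence.

\section{Conclusions}

For Gibbs-mixing dynamics and an unrestricted Hamiltonian, the infinitesimal Otto cycle found for a qubit in Ref.~\cite{CMCG} remains globally optimal in every finite dimension, once the excited level is made $(d-1)$-fold degenerate. The reason is the inequality \eqref{key}. At each value of the entropy, the same spectrum is best for the hot contact and for the cold one, so nothing is gained by circulating among different spectra. The same inequality fixes the trade-off between power and efficiency and, for equal rates, the finite-time heat cost of changing the entropy.

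Two questions remain open here. One is the exact heat cost between prescribed states with arbitrary spectra. The other is the exact maximum power over the class \eqref{class}, which we have determined only to leading order in $\ln d$.

\appendix

\section{The trace inequality}\label{app:key}

Let $r_i$ and $v_i$ be the eigenvalues of $\rho$ and $\sigma$ in decreasing order. The left-hand side of Eq.~\eqref{key} is
\begin{equation*}
F=S(\sigma)+\theta S(\rho)+\theta\,\Tr(\sigma\ln\rho)+\Tr(\rho\ln\sigma).
\end{equation*}
The trace of a product of two Hermitian matrices is at most the scalar product of their equally ordered spectra \cite{Bhatia}. Since $\theta\ge0$, we may apply this to both of the last terms. Using also $\sum_i(v_i-r_i)=0$, we get for any real $\mu$
\begin{align}
F&\le\sum_i(v_i-r_i)(\theta\ln r_i-\ln v_i+\mu)\nonumber\\
&=\sum_ir_i(x_i-1)(\kappa\ln r_i+\mu-\ln x_i),\label{sep}
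\end{align}
where $x_i:=v_i/r_i$ and $\kappa:=\theta-1\ge-1$. Define
\begin{align}
g(y)&:=\max_{x>0}\,(x-1)(y-\ln x),\nonumber\\
\psi(r)&:=r\,g(\kappa\ln r+\mu),
\end{align}
so that $F\le\sum_i\psi(r_i)$.

The function maximized in $g$ is strictly concave in $x$. Its maximizer $x(y)$ solves $y=\ln x+1-1/x$, and it is a smooth increasing bijection from $\mathbb R$ to $(0,\infty)$. Differentiation gives
\begin{equation}
g'=x-1,\quad g''=\frac{x^2}{1+x},\quad
\frac{g'''}{g''}=1-\frac1{(1+x)^2}.
\end{equation}
In particular $0<g'''<g''$. The function $f(\ell):=\psi'(e^\ell)$ equals $g+\kappa g'$ evaluated at $\kappa\ell+\mu$. Therefore
\begin{equation}\label{convex}
f''=\kappa^2\,(g''+\kappa g''')>0
\end{equation}
whenever $\kappa\ge-1$ and $\kappa\neq0$.

We claim that
\begin{equation}\label{equalvar}
\sum_i\psi(r_i)\le\psi(1-p)+(d-1)\,\psi\Big(\frac p{d-1}\Big).
\end{equation}
That a convexity condition such as \eqref{convex} selects the spectrum of $\omega_p$ at fixed entropy is an idea of Berry and Sanders \cite{Berry}, who extended Ref.~\cite{Harremoes}. Their theorem has further hypotheses on the summand, so we give a direct proof.

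For $\kappa=0$ both sides of Eq.~\eqref{equalvar} equal $g(\mu)$, and for $d=2$ the two spectra coincide. Otherwise, maximize $\sum_i\psi(n_i)$ over the compact set of probability vectors $n$ with entropy $s(p)$ and all entries at least $r_d>0$. Order a maximizer decreasingly, and suppose that $n_2>n_d$. With $\ell_i:=\ln n_i$, move three of its entries along the flow
\begin{equation}
\frac{d}{d\xi}(n_1,n_2,n_d)
=(\ell_2-\ell_d,\ \ell_d-\ell_1,\ \ell_1-\ell_2).
\end{equation}
The velocity is orthogonal to $(1,1,1)$ and to $(\ell_1,\ell_2,\ell_d)$, so normalization and entropy are conserved. For small $\xi>0$ we have $n_1>n_2>n_d$, and $n_d$ does not decrease. The vector therefore stays in the compact set. Meanwhile $\sum_i\psi(n_i)$ changes at the rate
\begin{equation*}
(\ell_2-\ell_d)f(\ell_1)-(\ell_1-\ell_d)f(\ell_2)+(\ell_1-\ell_2)f(\ell_d),
\end{equation*}
which is positive by strict convexity. This contradicts maximality. Hence $n_1\ge n_2=\dots=n_d$, and the value of the entropy forces $n_1=1-p$. This proves Eq.~\eqref{equalvar}.

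So far $\mu$ was arbitrary. Since $x(y)$ increases continuously from $0$ to $\infty$, we can choose $\mu$ such that
\begin{equation*}
(1-p)\,x\big(\kappa\ln(1-p)+\mu\big)
+p\,x\Big(\kappa\ln\frac p{d-1}+\mu\Big)=1 .
\end{equation*}
Call the second term $q$, so that $0<q<1$. The maximizers defining the right-hand side of Eq.~\eqref{equalvar} are then the ratios of the eigenvalues of $\omega_q$ to those of $\omega_p$. By the identity in Eq.~\eqref{sep}, that right-hand side equals
\begin{multline*}
\Tr\big[(\omega_q-\omega_p)(\theta\ln\omega_p-\ln\omega_q)\big]\\
=(q-p)\big[s'(q)-\theta s'(p)\big].
\end{multline*}
This proves Eq.~\eqref{key}.

\section{Evaluation of $G_d$}\label{app:G}

Write $E:=s'(q_+)-\zeta s'(q_-)$. The objective $(q_+-q_-)E$ is positive when $q_+<\bar p$ and $q_-$ is close to $q_+$. Wherever it is at least some $c>0$, we have
\begin{equation}\label{signs}
s'(q_-)>s'(q_+)>\zeta s'(q_-).
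\end{equation}
Both derivatives are then positive, so $q_+<\bar p$. The bound $c\le q_+s'(q_+)$ keeps $q_+$ away from zero, and Eq.~\eqref{signs} does the same for $q_-$. Thus $E$ is bounded and $q_+-q_-$ stays away from zero. The maximum is therefore attained at an interior point, where
\begin{equation}\label{stat}
E=\frac{q_+-q_-}{q_+(1-q_+)}=\zeta\,\frac{q_+-q_-}{q_-(1-q_-)} .
\end{equation}

Put $w:=(q_+-q_-)/(1-q_+)>0$. Then $1-q_-=(1+w)(1-q_+)$, and Eq.~\eqref{stat} gives $q_-=\zeta q_+/(1+w)$. These two linear equations yield Eq.~\eqref{qpm}. Furthermore $E=w/q_+=1+w-\zeta/(1+w)$, from which Eq.~\eqref{Gw} follows. Equation~\eqref{qpm} also implies
\begin{align*}
s'(q_+)&=\ln(d-1)-\ln\frac{w(1+w)}{1+w-\zeta},\\
s'(q_-)&=s'(q_+)+\ln\frac{(1+w)^2}{\zeta}.
\end{align*}
Substituting these in the definition of $E$ gives Eq.~\eqref{root}.

Every nonconstant term on the left of Eq.~\eqref{root} has a positive derivative in $w$, and the sum runs from $-\infty$ to $+\infty$. The root is thus unique and continuous in $\zeta$. As $\zeta\to0$ the left-hand side tends to $1+w+\ln w$, so $w\to W_0((d-1)/e)$. In that limit $q_-\to0$ while $q_+$ has a positive limit, and so $R_\zeta\to0$. The bounds $\zeta<R_\zeta<1$ are Eq.~\eqref{signs}.

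\section{Solution of the finite-time problem}\label{app:finite}

The roots of Eq.~\eqref{iso} are simple, so $\lambda_h^-$ and $\lambda_c^+$ are smooth for $0<p<1$ and $k>0$. Their derivatives satisfy
\begin{equation}\label{env}
\partial_k\lambda_h^-=\frac{-1}{\Gamma(q_h-p)},\qquad
\partial_k\lambda_c^+=\frac1{\Gamma(p-q_c)},
\end{equation}
and $\partial_p\lambda_h^-=-k/[\Gamma(q_h-p)^2]<0$.

By Eq.~\eqref{env}, $\lambda_h^--\lambda_c^+$ is strictly decreasing in $k$. Together with Eq.~\eqref{equiv}, this shows that for $k>0$ one has $\mathcal P(p)<k$ exactly when $\lambda_h^-<\lambda_c^+$, which is an open condition on $p$. Equation~\eqref{local} gives $\mathcal P>0$ on $(0,\bar p)$ and $\mathcal P(\bar p)=0$. Hence $\mathcal P$ is upper semicontinuous on $(0,\bar p]$. For $p<\bar p$, moreover, $\lambda_h^-=\lambda_c^+$ at $k=\mathcal P(p)$.

We write $B_m(k)$ for the bracket in Eq.~\eqref{Qmin}.

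\subsection{No protocol does better}

Take any protocol that meets the boundary conditions. At each time $\rho(t)$ is either unitarily equivalent to $\rho(0)$ or of full rank. The range of $p(t)$ is therefore a compact subset of $(0,\bar p]$. Let $m=p(t_m)$ maximize $\mathcal P$ on this range. Since $p(\tau)<\bar p$, we have $\mathcal P(m)>0$ and $m<\bar p$. Fix any $k\ge\mathcal P(m)$.

Because the two rates are equal, Eq.~\eqref{lam} gives
\begin{equation}
\lambda_c^-\le\max\{\lambda_h^-,0\},\qquad 0<\lambda_c^+\le\lambda_h^+
\end{equation}
on $(0,\bar p]$. Indeed, the expression defining $\lambda_c^-$ can be positive only where $s'(q)>0$, and $s'(q)>0$ for every $q<p$. By Eq.~\eqref{equiv}, the interval $[\max\{\lambda_h^-,0\},\lambda_c^+]$ is nonempty at every visited $p$. All its points satisfy Eq.~\eqref{HJ}.

Apply Eq.~\eqref{bound} separately on $[0,t_m]$ and $[t_m,\tau]$. If the net change of $p$ on the interval is nonnegative, use $\lambda=\max\{\lambda_h^-,0\}$, which is at most $T_hs'$. If it is negative, use $\lambda=\min\{\lambda_c^+,Cs'\}$ with $C\ge T_h$, and let $C\to\infty$ by monotone convergence. Adding the two bounds gives
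\begin{equation}
-Q\le k\tau+A_k(p_0,m)+A_k(m,p(\tau)).
\end{equation}
Since $A_k$ is nondecreasing in its second argument, this is at most $B_m(k)$. Taking the infimum over $k$ proves ``$\le$'' in Eq.~\eqref{Qmin}.

\subsection{The bound can be approached}

Fix any $m\in(0,\bar p)$ and consider the two legs $p_0\to m$ and $m\to p_1$. We first describe a reference path for each $k$. A descending leg follows the cold isotherm. An ascending leg follows the hot isotherm as long as $\lambda_h^->0$, and crosses the remaining part by a fictitious upward jump that takes no time and exchanges no heat.

Let $t(k)$ be the total time spent on the isotherms. Since $\lambda_h^-$ vanishes for at most one $p$, we may differentiate $A_k$ under the integral. Equations \eqref{oned} and \eqref{env} then give
\begin{equation}\label{Bprime}
B_m'(k)=\tau-t(k).
\end{equation}
On the hot isotherm the gap is $u=\lambda_h^-+k/\dot p$, and on the cold one it is $u=\lambda_c^++k/\dot p$. The heat $\int u\,dp$ absorbed on the two legs is therefore
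\begin{equation}\label{legs}
A_k(p_0,m)+A_k(m,p_1)+k\,t(k).
\end{equation}

Next we show that $B_m$ attains its infimum on $[\mathcal P(m),\infty)$ unless that infimum is $-\infty$. For large $k$ the ascending legs contribute nothing, because $\lambda_h^-\le T_hs'(p)-k/\Gamma$. On the descending legs,
\begin{equation*}
\lambda_c^+-\frac k{\Gamma p}
=\min_{0<q<p}\Big[T_cs'(q)+\frac{kq}{\Gamma p(p-q)}\Big].
\end{equation*}
As $k\to\infty$ the right-hand side diverges, since $s'(0^+)=\infty$. It is also $o(k)$, as one sees by inserting a small fixed $q$. Both statements are uniform on the legs. Let $t_\infty$ be the integral of $1/(\Gamma p)$ over the intervals covered by the descending legs. If $\tau\le t_\infty$, then $B_m\to-\infty$ and there is nothing to prove for this $m$. If $\tau>t_\infty$, then $B_m\to+\infty$ and a minimizer $k$ exists.

By Eq.~\eqref{Bprime}, at this minimizer either $t(k)=\tau$, or $t(k)<\tau$ and $k=\mathcal P(m)$. In the first case Eq.~\eqref{legs} equals $B_m(k)$. In the second case, insert between the legs $n$ Otto cycles $m\to m+\delta\to m$ with $q_+=q_h(m,k)$ and $q_-=q_c(m,k)$. Choose $\delta$ so that they last $\tau-t(k)$ in total. Since $\lambda_h^-(m,k)=\lambda_c^+(m,k)$, their power tends to $k$ as $n\to\infty$. The total absorbed heat again tends to $B_m(k)$.

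It remains to remove the jumps. All the gaps used above are positive. On cold contacts this is because $q_c<\bar p$, and on hot contacts because $u>\lambda_h^-\ge0$. Apply the same gaps and couplings, as functions of time, to the actual system started in $\omega_{p_0}$. The reference population minus the actual one starts at zero, increases at each jump, and otherwise decays at the rate $\Gamma$. It is thus never negative. Consequently the actual current $\Gamma u(q-p)$ is at least the reference one, and the actual final population is at most $p_1$. This proves ``$\ge$'' in Eq.~\eqref{Qmin}, together with the last claim of Theorem~3.

\section{The bound for Davies-type dissipators}\label{app:univ}

Fix a bath, drop its index, and let $\rho$ have full rank and entropy $S$. Put $\mathcal E:=\Tr(H\D[\rho])$ and $\mathcal S:=-\Tr(\D[\rho]\ln\rho)$. We need three estimates:
\begin{equation}\label{three}
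\mathcal E\le T\mathcal S,\qquad \mathcal S\ge-S,\qquad
\mathcal E\le T(\ln d-S).
\end{equation}
The first is Spohn's inequality $\Tr[\D[\rho](\ln\rho-\ln\sigma)]\le0$, valid for a Lindblad generator with $\D[\sigma]=0$ \cite{Spohn}. For the second, discard the nonnegative terms $-\Tr(L_j\rho L_j^\dagger\ln\rho)$. This leaves $\mathcal S\ge\Tr(N\rho\ln\rho)\ge-S$.

For the third, let $M:=(\mathbb I-N)^{1/2}$ and define the channel $\Phi[\rho]:=\sum_jL_j\rho L_j^\dagger+M\rho M$. Then
\begin{equation}
\Phi[\rho]-\rho=\D[\rho]+M\rho M-\tfrac12\{M^2,\rho\}.
\end{equation}
Since $M$ commutes with $H$, we have $\Phi[\sigma]=\sigma$ and $\mathcal E=\Tr[H(\Phi[\rho]-\rho)]$. A channel cannot increase the relative entropy to its fixed point \cite{Lindblad}. Hence $\mathcal E\le T[S(\Phi[\rho])-S]\le T(\ln d-S)$.

For $T_c\le\Theta\le T_h$, Eq.~\eqref{three} implies
\begin{align*}
\mathcal E_h-\Theta\mathcal S_h&\le(1-\Theta/T_h)\mathcal E_h\le(T_h-\Theta)(\ln d-S),\\
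\mathcal E_c-\Theta\mathcal S_c&\le(T_c-\Theta)\mathcal S_c\le(\Theta-T_c)S .
\end{align*}
Choose
\begin{equation}
\Theta(S):=\frac{\Gamma_hT_h(\ln d-S)+\Gamma_cT_cS}{\Gamma_h(\ln d-S)+\Gamma_cS}.
\end{equation}
Equation~\eqref{rates} and the Cauchy--Schwarz inequality then give
\begin{align*}
J_c+J_h-\Theta\dot S
&\le(T_h-T_c)\frac{\Gamma_h\Gamma_cS(\ln d-S)}{\Gamma_h(\ln d-S)+\Gamma_cS}\\
&\le\Gamma_*(T_h-T_c)\ln d .
\end{align*}
Lindblad evolution preserves full rank over finite times. For a full-rank initial state we therefore obtain
\begin{equation*}
-Q\le\tau\,\Gamma_*(T_h-T_c)\ln d+\int_{S(\rho(0))}^{S(\rho(\tau))}\Theta(S)\,dS .
\end{equation*}
Both sides are continuous in $\rho(0)$, so this holds for every initial state. For a cycle the integral vanishes, which proves Eq.~\eqref{univ}.

\section{The three-level example}\label{app:ex}

With the Hamiltonians \eqref{menu}, the populations evolve on their own and determine the heat, so we may take $\rho$ diagonal. Label by $i$ the six pairs formed by a Hamiltonian $H^{(i)}$ and a bath, and let $\sigma^{(i)}$ be the corresponding Gibbs states.

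In a cycle of period $\tau$, let $\nu_i\tau$ be the time integral of the coupling used with pair $i$. Then $\nu:=\sum_i\nu_i\le\Gamma$, and we may assume $\nu>0$. The state varies by $O(\tau)$ during the cycle, so periodicity forces $\rho(t)=\sum_i\nu_i\sigma^{(i)}/\nu+O(\tau)$. As in Ref.~\cite{Fast}, this gives, uniformly over protocols,
\begin{equation*}
P=\sum_{i<j}\frac{\nu_i\nu_j}{\nu}
\Tr\big[(H^{(i)}-H^{(j)})(\sigma^{(i)}-\sigma^{(j)})\big]+O(\tau).
\end{equation*}
If $i$ and $j$ share a bath, the trace is minus its temperature times a symmetrized relative entropy, and so it is nonpositive. The remaining terms have total weight at most $\Gamma/4$. Let $\mathcal W\ge0$ be the largest trace among them. The best power as $\tau\to0$ is then $\Gamma\mathcal W/4$, reached by sharing the time equally between the two corresponding pairs.

As $T_c\to0$ and $T_h\to\infty$, the cold Gibbs states of $H_1,H_2,H_3$ tend to the first, second and second basis state, respectively. The hot ones tend to $\mathbb I/3$. The Hamiltonians are traceless, so each mixed trace tends to the drop in energy of the cold ground state when the hot Hamiltonian is switched on. By Eq.~\eqref{menu} the largest drop is $2$. Hence $\Gamma\mathcal W/4\to\Gamma/2$.

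Now apply $H_1$ and then $H_2$ in contact with the cold bath, each for a time $\ln2/\Gamma$. Then apply $H_3$ in contact with the hot bath for a time $2\ln2/\Gamma$. In the same limit the periodic populations are
\begin{equation*}
\tfrac1{15}(5,6,4)\to\tfrac1{15}(10,3,2)\to\tfrac1{15}(5,9,1)\to\tfrac1{15}(5,6,4).
\end{equation*}
The three strokes absorb the heats $-13/15$, $-19/15$ and $54/15$. Their sum is $22/15$, which gives Eq.~\eqref{beat}. Both this power and $\mathcal W$ are continuous functions of the six Gibbs states. The strict inequality therefore holds at finite temperatures close enough to the limit.

\end{document}
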